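# Harmless Residual Calibration: Local Refinement That Never Loses to Its Anchor

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric calibrators such as temperature scaling are stable but biased. Local nonparametric corrections remove the bias but add variance, and existing guarantees for combining the two leave a positive worst-case loss. We show that under negative log-likelihood no loss is necessary. For temperature, Platt, vector and matrix scaling with bounded logits and parameters, we construct a refinement whose leave-one-out loss is at most that of the parametric anchor on *every data set*. Its expected loss is therefore no larger for every distribution and every sample size. Under a mild condition on the logits alone, the refinement also matches any cross-fitted local learner up to $O(\log^2 n/n)$. It can thus be consistent for every conditional label distribution, and it inherits nonparametric minimax rates. For anchors taking values in any compact class, we prove that a harmless consistent refinement exists if and only if the anchor's distance from the Bayes rules is not exponentially small. Finally, we show that exact harmlessness has an unavoidable price of order $\log n/n$.

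## 1 Introduction

The probabilities of a classifier are usually repaired after training by fitting a small model to held-out data. Temperature scaling (TS), Platt scaling, and vector and matrix scaling all work this way (Platt, 1999; Guo et al., 2017). They need few samples, but any error outside their parametric form persists however many samples are collected. Local label frequencies in a feature space can remove that error, at the cost of extra variance.

Wang, Yu and Ming (2026) combine the two in LAPE, which mixes a fitted global *anchor* with nearest-neighbor frequencies from the same calibration set. Their aim is to correct local errors without giving up global stability. They prove pointwise consistency, and their experiments show lower negative log-likelihood (NLL) on most benchmarks and slightly higher NLL on a few. Theory for safe combination likewise allows a positive remainder (Yang, 2000; Zhou, 2026). The bias–variance trade-off suggests that this is inevitable, since a rule that can follow every residual will sometimes follow noise. This leaves a basic question: *can a calibrator learn every conditional distribution and still be no worse than its parametric anchor, for every distribution and every sample size?*

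We show that it can, with a construction called *Harmless Local Refinement* (HLR). The leave-one-out predictions of a maximum likelihood anchor are slightly incompatible with one another. Correcting this yields a very small gain that is guaranteed for every labeling. That gain pays for all mistaken uses of local evidence, while the correct uses remove the anchor's entire asymptotic bias.

Our contributions are the following.

1. We construct HLR and prove that it never loses to its anchor and competes with any local learner, including LAPE (Theorem 5.1). The anchor it is compared with uses the whole calibration set.
2. We deduce that the standard scaling methods are dominated by universally consistent rules, and by rules with minimax nonparametric rates (Corollary 5.2).
3. We characterize the anchors that admit a harmless consistent refinement, with no assumption on how they are fitted (Theorem 5.3).
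4. We show that exact harmlessness raises the optimal parametric rate from $1/n$ to $\log n/n$ (Theorem 5.4).

## 2 Preliminary

### 2.1 Problem Setup

Let $X$ take values in a standard Borel space $\mathcal X$, and let $Y\in[K]$ with $K\ge2$. A distribution $P$ consists of a marginal $\mu$ and conditional probabilities $p(k;x)$. A *calibration rule* $Q=(Q_n)$ maps an i.i.d. sample $\mathcal D_n$ of size $n$ to a predictor $Q_n(k;x)$. For an independent test pair, write
$$R_P(Q_n)=\mathbb E[-\log Q_n(Y;X)],\qquad R_P^*=\mathbb E[-\log p(Y;X)].$$
The rule is *consistent* at $P$ if $R_P(Q_n)\to R_P^*$. It is *harmless* for an anchor $A$ if $R_P(Q_n)\le R_P(A_n)$ for all $n$ and all $P$ under consideration.

Let $z=z(x)\in\mathbb R^r$ be a bounded measurable vector, such as the logits of a trained network. A *log-linear family* is
$$\pi_\theta(k;x)=\exp\{\theta\cdot T(z,k)-\psi(\theta,z)\},\qquad\theta\in\Theta. \tag{1}$$
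Here $\psi$ is the normalizer, each $T(\cdot,k):\mathbb R^r\to\mathbb R^d$ is affine, and $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. We require that the differences $T(z,k')-T(z,k)$, over $z\in\mathbb R^r$ and all labels, span $\mathbb R^d$, and that at least one of them depends on $z$. After redundant parameters are removed, this covers the four scaling methods above and multinomial logistic regression.

The *log-linear anchor* is $A_n=\pi_{\hat\theta}$, where $\hat\theta$ minimizes the NLL of $\mathcal D_n$ over $\Theta$. Ties are broken by least norm. Put $a=\inf_{\theta,k,x}\pi_\theta(k;x)>0$.

**Assumption 2.1 (Nondegenerate logits).** No nonzero polynomial of degree at most three vanishes on the support of $z(X)$.

This holds if $z(X)$ has a density. For binary TS or Platt scaling, it says that the logit difference has at least four support points. It places no restriction on $p$, and harmlessness will not depend on it.

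### 2.2 Motivation

**Observation 1.** A frozen positive anchor $\pi$ cannot be refined harmlessly. If $p=\pi$, a harmless rule must output $\pi$ almost surely. Every label sequence has positive probability under $\pi$, so the rule also outputs $\pi$ under every other $p$ with the same marginal.

**Observation 2.** A fitted anchor is different. For a Bayesian predictor, the effect of label $j$ on the log-odds predicted at point $i$ equals the effect of label $i$ on the log-odds at point $j$. For maximum likelihood, the two effects come from fits that omit different points. They agree to order $1/n$ but typically differ at order $1/n^2$. This failure of reciprocity can be turned into a sure gain.

## 3 Harmless Local Refinement

We first define HLR on a set of $N=n+1$ points and then convert it into a calibration rule.

### 3.1 General Methodology

Fix features $x_1,\dots,x_N$. A *leave-one-out predictor* $q$ consists of probability vectors $q_1,\dots,q_N$, where $q_i$ may depend on all features and on all labels except $y_i$. Its loss is
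$$\mathcal L(q;y)=-\sum_{i=1}^N\log q_i(y_i).$$
In this notation, $A_i$ is the prediction at $x_i$ of the anchor fitted on the other $n$ points. We write $\ell_i(\theta)=-\log\pi_\theta(y_i;x_i)$ and $L=\sum_i\ell_i$.

HLR takes a number of folds $V\ge2$ and an arbitrary calibration rule $B$, called the *local learner*. We assume that the probabilities output by $B$ at the sample sizes used are at least $e^{-b}$, where $b\ge1$ may depend on $n$. Split $[N]$ into fixed folds $I_1,\dots,I_V$ whose sizes differ by at most one.

HLR first checks a condition on the features alone (Appendix B.2). If the check fails, it returns the anchor. Otherwise the check supplies an interior point $\theta_0\in\Theta$, numbers $\Lambda,\lambda>0$, and a pair of indices. To simplify notation, we call these indices 1 and 2.

**Step 1: Reciprocity correction.** Hold $y_3,\dots,y_N$ fixed. Write $A_1(k|l)$ for $A_1(k)$ when $y_2=l$, and $A_2(l|k)$ for $A_2(l)$ when $y_1=k$. Form the positive matrix
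$$G(k,l)=\sqrt{A_1(k|l)A_2(l|k)}.$$
Let $\rho$ be its largest singular value, with positive unit left and right singular vectors $f_1,f_2$. Set
$$A'_1(k|l)=\frac{G(k,l)f_1(k)}{\rho f_2(l)},\qquad A'_2(l|k)=\frac{G(k,l)f_2(l)}{\rho f_1(k)}, \tag{2}$$
and $A'_i=A_i$ for the other indices. The singular vector equations show that these are probability vectors.

**Step 2: Spreading the gain.** The gain from Step 1 can vanish for some labelings, so we transfer part of it to them. Let
$$g(y)=L(\theta_0)-\min_\Theta L,\qquad F(y)=2-e^{-\Lambda g(y)/N}.$$
Write $y^{i\to k}$ for $y$ with its $i$-th label replaced by $k$. Define
$$A''_i(k)\propto A_i(k)F(y^{i\to k}),\qquad A^\circ_i=(1-N^{-4})A'_i+N^{-4}A''_i. \tag{3}$$

**Step 3: Gated local refinement.** Let $B^v$ be the local learner trained outside $I_v$. For $i\in I_v$, compare it with the best member of the family on the rest of that fold:
$$S_{-i}=\min_{\theta\in\Theta}\sum_{j\in I_v\setminus\{i\}}\log\frac{B^v(y_j;x_j)}{\pi_\theta(y_j;x_j)}.$$
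With $\sigma(t)=1/(1+e^{-t})$, the output is
$$q_i=(1-\alpha_i)A_i^\circ+\alpha_iB^v(\cdot\,;x_i),\qquad\alpha_i=\sigma(\lambda S_{-i}-7\log N). \tag{4}$$
None of the three steps uses $y_i$ to compute $q_i$.

### 3.2 Applying HLR with a Shared Calibration Dataset

**Algorithm 1 (HLR).** Given $\mathcal D_n$ and a test point $x$:

1. Insert $x$ at a uniformly random position $i$ among the calibration points.
2. Run the feature check. If it fails, return $A_n(\cdot\,;x)$.
3. Otherwise return $q_i$ from (4).

One prediction needs the polynomial-time feature check, $O(K)$ convex fits, one $K\times K$ singular value decomposition, and one run of $B$. Denote the resulting rule by $Q_n$. The $N$ labeled points are i.i.d. and independent of the position $i$, so
$$R_P(Q_n)=\frac{\mathbb E\,\mathcal L(q;Y)}N,\qquad R_P(A_n)=\frac{\mathbb E\,\mathcal L(A;Y)}N. \tag{5}$$
Averaging the output over all positions gives a deterministic rule with no larger risk.

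## 4 Extension to General Anchors

Call an anchor *compact* if all its outputs lie in a class $\mathcal F$ of predictors that is totally bounded in the supremum norm and bounded below by some $a>0$. The fitting method is arbitrary. Penalized fits, ensembles and Bayesian averages over (1) are all compact anchors.

Fix $\mu$. For a prior $\Pi$ on conditional distributions $p$, let $p_n^\Pi$ be the posterior predictive rule. Every rule $Q_n$ satisfies
$$\int R_P(Q_n)\,d\Pi-\int R_P(p^\Pi_n)\,d\Pi=\mathbb E_\Pi\,\mathrm{KL}(p_n^\Pi\,\|\,Q_n), \tag{6}$$
where the expectation is over the sample and test feature generated under $\Pi$. Define the anchor's *distance from the Bayes rules* by
$$\beta_n=\inf_\Pi\mathbb E_\Pi\,\mathrm{KL}(p_n^\Pi\,\|\,A_n). \tag{7}$$
Frozen and Bayesian anchors have $\beta_n=0$. For other anchors, a minimax argument provides a sure gain of order $\beta_n$, which takes the place of Steps 1 and 2.

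## 5 Theoretical Results

All proofs are in Appendix B. Let
$$\bar R_P(B)=\sum_{v=1}^V\frac{|I_v|}N R_P(B_{N-|I_v|})$$
be the risk of the cross-fitted local learner.

**Theorem 5.1 (Harmless refinement).** *Let $A$ be a log-linear anchor, and let $q$ and $Q$ be given by HLR with any local learner $B$.*

*(a) For every $N$, all features and all labels, $\mathcal L(q;y)\le\mathcal L(A;y)$. Consequently,*
$$R_P(Q_n)\le R_P(A_n)\qquad\text{for every }n\text{ and every }P.$$

*(b) Suppose $\mu$ satisfies Assumption 2.1. There are constants $c,C,n_0>0$, depending only on the family, $V$ and $\mu$, such that for every $p$ and every $n\ge1$,*
$$R_P(Q_n)\le\bar R_P(B)+\frac{Cb\log N}{N}. \tag{8}$$
*Moreover, $R_P(Q_n)\le R_P(A_n)-cn^{-6}$ for every $p$ and every $n\ge n_0$.*

Any learner can be replaced by $(1-1/N)B+1/(NK)$ at a cost of at most $1/n$ in risk. This gives $b=\log(NK)$, so (8) applies to every learner with remainder $O(\log^2n/n)$.

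**Corollary 5.2 (Consistency and rates).** *Let $B$ be a smoothed local label frequency on suitably chosen cells. Then HLR is harmless for all $P$, and it is consistent for every $P$ whose marginal satisfies Assumption 2.1.*

*Suppose in addition that $p$ is bounded away from zero and is a Lipschitz function of an embedding $\phi(x)\in[0,1]^{d_\phi}$. With cubic cells in the embedding space,*
$$R_P(Q_n)-R_P^*\le\min\big\{R_P(A_n)-R^*_P,\ Cn^{-2/(2+d_\phi)}\big\}.$$

The second term is the usual minimax rate for Lipschitz functions (Stone, 1982). The next theorem identifies all compact anchors for which harmlessness and consistency can coexist.

**Theorem 5.3 (Characterization).** *Let $A$ be a compact anchor, and fix a marginal $\mu$ that is not concentrated on a finite set. There is a rule that is harmless and consistent for every $p$ if and only if*
$$\beta_n^{1/n}\longrightarrow1.$$

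The rule in Theorem 5.3 may depend on $\mu$, whereas HLR does not. For log-linear anchors under Assumption 2.1, Theorem 5.1(b), (6) and (15) give $cn^{-6}\le\beta_n\le Cn^{-2}$ for large $n$.

To measure the price of harmlessness, add one residual direction to (1):
$$\pi_{\theta,t}(k;x)\propto\pi_\theta(k;x)e^{tT_0(x,k)},\qquad\theta\in\Theta,\quad|t|\le1.$$
Here $T_0$ is bounded. For example, it may shift one logit on one region of the feature space.

**Theorem 5.4 (Price of harmlessness).** *Suppose the enlarged family has nonsingular Fisher information under $\mu$. Its maximum likelihood estimator has excess risk $O(1/n)$, uniformly over that family. However, for all large $n$, every rule $Q_n$ that is harmless for the log-linear anchor, even just on $\{\pi_\theta:\theta\in\Theta\}$, satisfies*
$$\sup_{p=\pi_{\theta,t}}\big[R_P(Q_n)-R_P^*\big]\ge\frac{c\log n}{n}.$$
*Under Assumption 2.1, HLR attains this order. In particular, the remainder in (8) is optimal for bounded $b$.*

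**Interpretation.** The sure gain of order $n^{-6}$ is negligible in itself. It allows the gate in (4) to open, and the total improvement then tends to the anchor's whole misspecification error.

The improvement on every data set is not produced merely by restricting $\theta$ to $\Theta$. Consider binary TS when all logit differences are $\pm1$. The predicted probability of agreeing with the logit is a function $\kappa(s)\in(0,1)$ of the number $s$ of other agreeing labels. These predictions are the conditionals of the joint law that gives weight $\prod_{s<j}\kappa(s)/(1-\kappa(s))$ to each labeling with $j$ agreements. Averaging under this law shows that only $q=A$ satisfies $\mathcal L(q;y)\le\mathcal L(A;y)$ for all $y$.

## 6 Conclusion

Under NLL, a parametric calibrator can be made universally consistent without raising its risk at any distribution or sample size. Among compact anchors, the only obstruction is being exponentially close to a Bayes rule along a sequence of sample sizes. Fitting the anchor on the shared calibration set is what makes the guarantee possible, since a frozen anchor cannot be refined harmlessly.

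**Limitation.** The results concern NLL and give no guarantee for binned calibration error or accuracy. Logits and parameters are bounded. The constants, including the sample size at which the feature check first passes, are not optimized and may be large. We make no empirical claim for HLR.

## Appendix A. Related Work

**Parametric anchors with nonparametric corrections.** Such combinations go back at least to Olkin and Spiegelman (1987) and Hjort and Glad (1995). Aggregation competes with several estimators up to an additive remainder (Yang, 2000). Li and Zhang (2026) and Zhou (2026) obtain minimax rates for correcting a frozen predictor under squared loss, and Zhou excludes negative transfer up to a validation cost. The mixture form of (4) follows LAPE.

**Improving plug-in predictions.** Aitchison (1975) and Komaki (1996) improve plug-in predictions within a correctly specified model. Mourtada and Gaïffas (2022) and Fogel and Feder (2025) bound regret relative to the best member of a class, under misspecification and on individual data sets respectively.

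**Coherence.** That incoherent forecasts are dominated is de Finetti's principle (see Predd et al., 2009). Its statistical counterpart is the complete class theory of Wald (1950). Reciprocity is the odds-ratio criterion for compatible conditionals (Arnold and Press, 1989), and Wu et al. (2026) study the repair of incompatible black-box conditionals. The tilt in Step 2 is in the spirit of the link between admissibility and superharmonic functions (Brown, 1971).

**Exact finite-sample guarantees.** Pestov (2021) and Bousquet et al. (2022) construct consistent classifiers with monotone zero-one risk. We borrow from Bousquet et al. the idea of paying for rare selection errors with a small sure gain. They obtain that gain by degrading their own earlier predictor. This is unavailable here, because the anchor is prescribed.

**Position of HLR.** Our gate uses tempered exponential weights (Vovk, 1990) and a split likelihood ratio (Wasserman et al., 2020). The converse in Theorem 5.3 uses the blowing-up method (Ahlswede et al., 1976). To our knowledge, the exact domination of a parametric likelihood fit by a universally consistent rule is new, as are the characterization and the price.

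## Appendix B. Technical Proofs

### B.1 Notations

For $J\subset[N]$, let $L_J=\sum_{i\in J}\ell_i$, with minimizer $\theta_J$ over $\Theta$. In B.2–B.4, $\hat\theta=\theta_{[N]}$. Put $z_i=z(x_i)$ and $h(\theta,z)=\nabla^2_\theta\psi(\theta,z)$. This matrix is the covariance of $T(z,\cdot)$ under $\pi_\theta$. We write
$$\operatorname{Gain}(q)=\mathcal L(A;y)-\mathcal L(q;y),$$
which is concave in $q$.

We use Hoeffding's inequality and the following standard facts.

- For probability vectors, $\frac12\|p-p'\|_1^2\le\mathrm{KL}(p\|p')\le\sum_k(p_k-p'_k)^2/p'_k$.
- For probability measures $P,P'$ and an event $E$,
$$P(E)\log\frac1{P'(E)}\le\mathrm{KL}(P\|P')+\log2. \tag{9}$$
- If a function $Z$ of $N$ independent variables changes by at most 1 when one variable changes, then $\mathbb P(Z\le\mathbb EZ-t)\le e^{-2t^2/N}$ for $t\ge0$ (McDiarmid, 1989).
- Suppose a real function is convex and lower semicontinuous in one variable, ranging over a compact convex set, and affine in another, ranging over a convex set. Then $\min\sup=\sup\min$ (Fan, 1953).

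### B.2 Regular Designs

Let $\nu$ be a distribution of $z$. Put $H=\mathbb E_\nu h(\theta,z)$ and $\Xi=\mathbb E_\nu\nabla_\theta^3\psi(\theta,z)$. Given points $z,z'$ and labels $k,k',l,l'$, let
$$u=T(z,k')-T(z,k),\qquad s=\tfrac12\{T(z,k)+T(z,k')\}-\nabla\psi(\theta,z).$$
Define $w$ and $s'$ in the same way from $z',l,l'$. When $H$ is invertible, set
$$\Gamma_\nu(\theta;z,z')=u^\top H^{-1}\{h(\theta,z)-h(\theta,z')\}H^{-1}w+\Xi[H^{-1}u,H^{-1}w,H^{-1}(s-s')]. \tag{10}$$

Fix a dense sequence $\vartheta_1,\vartheta_2,\dots$ in the interior of $\Theta$. Let $\nu_N$ be the empirical distribution of $z_1,\dots,z_N$.

**Definition B.1.** For a positive integer $M$, the features are *$M$-regular* if:

- (R1) $\sum_{i\in I_v}h(0,z_i)\succeq(N/M)\,\mathrm{Id}$ for every fold.
- (R2) $|\Gamma_{\nu_N}(\theta_0;z_i,z_j)|\ge1/M$ for some $\theta_0\in\{\vartheta_1,\dots,\vartheta_M\}$, some $i\ne j$, and some labels.

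Lemmas B.2–B.6 assume $M$-regular features and $N\ge N_0(M)$. Their constants, including $N_0(M)$, $\Lambda$ and the product $b\lambda$, are fixed in the proofs. They depend only on the family, $V$ and $M$. All estimates are uniform in the labels.

The *feature check* takes the smallest $M\le N$ such that the features are $M$-regular and $N\ge N_0(M)$. It returns the first witness for (R2) in a fixed ordering, together with the corresponding $\Lambda$ and $\lambda$. It fails if there is no such $M$ or if $b>N$.

### B.3 Preliminary Lemmas

We begin with the stability of all the fits used by HLR.

**Lemma B.2 (Stability).** *Let $J$ be $[N]$ or a fold, with at most two indices removed. Then $\nabla^2L_J\succeq2cN\,\mathrm{Id}$ on $\Theta$, and*
$$L_J(\theta)-L_J(\theta_J)\ge cN|\theta-\theta_J|^2\qquad(\theta\in\Theta).$$
*Deleting one point or changing one label moves $\theta_J$ by at most $C/N$.*

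*Proof.* A variance is a minimum of mean squared deviations, and $\pi_\theta\ge a$. Hence $h(\theta,z)\succeq Ka\,h(0,z)$ on $\Theta$. The first two claims follow from (R1), the boundedness of $h$, and optimality of $\theta_J$. For $\theta'=\theta_{J\setminus\{i\}}$,
$$cN|\theta'-\theta_J|^2\le L_J(\theta')-L_J(\theta_J)\le\ell_i(\theta')-\ell_i(\theta_J)\le C|\theta'-\theta_J|.$$
A label change is a deletion followed by an insertion. ∎

For the labels in (R2), define the mixed difference
$$\square f=f(k',l')-f(k,l')-f(k',l)+f(k,l).$$
The failure of reciprocity is $\chi=\square\log A_1-\square\log A_2$. The next lemma converts it into a gain.

**Lemma B.3 (Sure gain).** *For every labeling, $\operatorname{Gain}(A')=-2\log\rho\ge c\chi^2$. Also $A'_i\ge a^2$ for all $i$.*

*Proof.* By (2), $A'_1(k|l)A'_2(l|k)=A_1(k|l)A_2(l|k)/\rho^2$ for all $k,l$. This gives the identity. Expanding the square shows that
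$$\sum_{k,l}\Big(f_2(l)\sqrt{A_1(k|l)}-f_1(k)\sqrt{A_2(l|k)}\Big)^2=2(1-\rho). \tag{11}$$
Thus $\rho\le1$. Since $G\ge a$ entrywise, $f_1=Gf_2/\rho\ge a$ entrywise, and likewise $f_2\ge a$. This proves $A'_i\ge a^2$.

Both terms inside each square in (11) are at least $a^{3/2}$. Their logarithms therefore differ by at most $C\sqrt{1-\rho}$. Applying $\square$ cancels $\log f_1$ and $\log f_2$, so $|\chi|\le C\sqrt{1-\rho}$. Finally, $-\log\rho\ge1-\rho$. ∎

We now bound $\chi$ from below when the fit is near $\theta_0$.

**Lemma B.4 (Failure of reciprocity).** *There is a constant $r_0>0$ such that $|\chi|\ge cN^{-2}$ whenever $|\hat\theta-\theta_0|\le r_0$.*

*Proof.* By (R1), $\Gamma_{\nu_N}$ is Lipschitz in $\theta\in\Theta$ with a uniform constant. Choose $r_0$ so that the closed ball of radius $2r_0$ about $\theta_0$ is interior to $\Theta$ and $|\Gamma_{\nu_N}(\theta;z_1,z_2)|\ge1/(2M)$ on it. By Lemma B.2, all minimizers below lie in this ball when $N_0$ is large.

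Let $\vartheta$ minimize the loss with points 1 and 2 removed. Let $\tilde H$ and $\tilde\Xi$ be the second and third derivatives of that loss at $\vartheta$. Then $\tilde H=NH+O(1)$ and $\tilde\Xi=N\Xi+O(1)$, where $H,\Xi$ are computed from $\nu_N$ at $\vartheta$. Put $h_i=h(\vartheta,z_i)$.

Adding point 2 with label $l$ moves the minimizer by some $\Delta_l=O(1/N)$. With $e_l=T(z_2,l)-\nabla\psi(\vartheta,z_2)$, the first-order condition is
$$0=\tilde H\Delta_l+\tfrac12\tilde\Xi[\Delta_l,\Delta_l,\cdot]-e_l+h_2\Delta_l+O(N^{-2}).$$
It gives $\Delta_l=\tilde H^{-1}e_l+O(N^{-2})$. Substituting this back,
$$\Delta_l=\tilde H^{-1}e_l-\tilde H^{-1}h_2\tilde H^{-1}e_l-\tfrac12\tilde H^{-1}\tilde\Xi[\tilde H^{-1}e_l,\tilde H^{-1}e_l,\cdot]+O(N^{-3}).$$
The normalizers cancel in $\square\log A_1=u\cdot(\Delta_{l'}-\Delta_l)$. Since $e_{l'}-e_l=w$ and $(e_l+e_{l'})/2=s'$,
$$\square\log A_1=u^\top\tilde H^{-1}w-u^\top\tilde H^{-1}h_2\tilde H^{-1}w-\tilde\Xi[\tilde H^{-1}u,\tilde H^{-1}w,\tilde H^{-1}s']+O(N^{-3}).$$
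The same formula holds for $\square\log A_2$ with $(h_1,s)$ in place of $(h_2,s')$. Subtracting gives
$$\chi=N^{-2}\Gamma_{\nu_N}(\vartheta;z_1,z_2)+O(N^{-3}).\qquad∎$$

The tilt in Step 2 extends the gain to all labelings, including those whose fit lies on the boundary of $\Theta$.

**Lemma B.5 (Uniform gain).** *For a suitable constant $\Lambda$ and every labeling,*
$$\operatorname{Gain}(A^\circ)\ge cN^{-5},\qquad\sum_i\Big|\log\frac{A_i^\circ(y_i)}{\pi_{\hat\theta}(y_i;x_i)}\Big|\le C.$$

*Proof.* Fix $y$ and put $e=\hat\theta-\theta_0$. For each $i$, draw $k\sim A_i$ and let $\xi_i=g(y^{i\to k})-g(y)$.

The label change adds $(\theta-\theta_0)\cdot\{T(z_i,k)-T(z_i,y_i)\}$ to the function $L(\theta_0)-L(\theta)$, whose maximum is $g$. So $\xi_i$ lies between the values of this added term at the old and new maximizers. By Lemma B.2,
$$\xi_i=e\cdot\{T(z_i,k)-T(z_i,y_i)\}+O(1/N).$$
Also $\mathbb E\,T(z_i,k)=\nabla\psi(\hat\theta,z_i)+O(1/N)$, and optimality over the convex set $\Theta$ gives $e\cdot\nabla L(\hat\theta)\le0$. Bounding second moments below by variances and using (R1), we obtain
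$$\sum_i\mathbb E\xi_i=e\cdot\nabla L(\hat\theta)+O(1)\le C_0,\qquad\sum_i\mathbb E\xi_i^2\ge c_0N|e|^2-C_0.$$
The constants $c_0,C_0$ do not depend on $\Lambda$.

Put $U=e^{-\Lambda g(y)/N}$. Then $U\in[e^{-C\Lambda},1]$ and $F(y)=2-U\in[1,2]$. We use $\log t\ge1-1/t$, and $e^{-t}\ge1-t+t^2/3$ for $|t|\le1$. For $N$ large relative to $\Lambda$,
$$\begin{aligned}
\operatorname{Gain}(A'')&=\sum_i\log\frac{F(y)}{\mathbb EF(y^{i\to k})}\ge\frac U{F(y)}\sum_i\mathbb E\big[e^{-\Lambda\xi_i/N}-1\big]\\
&\ge\frac U{NF(y)}\Big\{-C_0\Lambda+\frac{\Lambda^2}3\Big(c_0|e|^2-\frac{C_0}N\Big)\Big\}.
\end{aligned}$$
Choose $\Lambda$ with $c_0r_0^2\Lambda^2/3-C_0\Lambda\ge2$, and then enlarge $N_0$. This gives $\operatorname{Gain}(A'')\ge c/N$ when $|e|>r_0$, and $\operatorname{Gain}(A'')\ge-C/N$ always.

By Lemmas B.3 and B.4, $\operatorname{Gain}(A')\ge0$ always, and $\operatorname{Gain}(A')\ge cN^{-4}$ when $|e|\le r_0$. Concavity and (3) now give the first claim in both cases.

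For the second claim, note that $A''_i/A_i\in[1/2,2]$. By Lemma B.2, each summand with $i\ne1,2$ is $O(1/N)$. The remaining two are bounded, by Lemma B.3. ∎

The next lemma shows that the gate costs less than this gain and still follows the local learner. For a fold $I=I_v$, put $D_v=L_I(\hat\theta)-L_I(\theta_I)\ge0$.

**Lemma B.6 (Gate).** *Let $1\le b\le N$ and $\lambda=c_*/b$, where $c_*$ is a sufficiently small constant. For every labeling and every fold,*
$$\sum_{i\in I_v}\log\frac{q_i(y_i)}{A_i^\circ(y_i)}\ge-CN^{-6},\qquad\sum_{i\in I_v}\log\frac{B^v(y_i;x_i)}{q_i(y_i)}\le Cb\log N+D_v.$$

*Proof.* All sums are over $I=I_v$. Define
$$t_i(\theta)=\log\frac{B^v(y_i;x_i)}{\pi_\theta(y_i;x_i)},\quad\tau_i=\log\frac{B^v(y_i;x_i)}{A_i^\circ(y_i)},\quad S=\sum_it_i(\theta_I),\quad\delta_i=S-S_{-i}.$$
Comparing minima gives $t_i(\theta_I)\le\delta_i\le t_i(\theta_{I\setminus\{i\}})$. Hence $\delta_i=t_i(\theta_I)+O(1/N)$. Lemma B.5 gives $\sum_i|\tau_i-t_i(\hat\theta)|\le C$, and Lemma B.2 gives $N|\hat\theta-\theta_I|^2\le CD_v$. The Lipschitz constant of $t_i$ does not depend on $B$. Therefore, for a constant $C_1\ge1$,
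$$\Big|\sum_i\tau_i-S-D_v\Big|\le C_1,\qquad\sum_i(\delta_i-\tau_i)^2\le C_1(D_v+1),\qquad|\delta_i|,|\tau_i|\le C_1b. \tag{12}$$
Take $c_*=1/(24C_1)$.

We first record a scalar inequality. For $\alpha\in[0,1]$, the second derivative of $\tau\mapsto\log(1-\alpha+\alpha e^\tau)$ is at least $\alpha(1-\alpha)e^{-|\tau|}$. Integrate twice and use $t-1+e^{-t}\ge t^2/(2+t)$ for $t\ge0$. This gives
$$\log(1-\alpha+\alpha e^\tau)\ge\alpha\tau+\alpha(1-\alpha)\frac{\tau^2}{2+|\tau|}. \tag{13}$$

Now set $\alpha=\sigma(\lambda S-7\log N)$ and $\omega=\alpha(1-\alpha)$. The function $\log\sigma'$ is 1-Lipschitz, and $\lambda|\delta_i|\le\log2$. Hence
$$\alpha_i(1-\alpha_i)\ge\omega/2,\qquad|\alpha_i-\alpha|\le2\lambda\omega|\delta_i|.$$
Let $\gamma_i=\log\{q_i(y_i)/A_i^\circ(y_i)\}=\log(1-\alpha_i+\alpha_ie^{\tau_i})$. By (13) and the bound $|\delta_i\tau_i|\le2\tau_i^2+(\delta_i-\tau_i)^2/4$,
$$\gamma_i\ge\alpha\tau_i+\omega\Big\{\frac{\tau_i^2}{6C_1b}-2\lambda|\delta_i\tau_i|\Big\}\ge\alpha\tau_i-\frac{\lambda\omega}2(\delta_i-\tau_i)^2.$$
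Sum over $i$ and use (12), $\omega\le\alpha$ and $\lambda C_1\le2$. With $C_2=C_1+1$,
$$\sum_i\gamma_i\ge\alpha(S+D_v-C_1)-\alpha(D_v+1)=\alpha(S-C_2). \tag{14}$$

This is nonnegative if $S\ge C_2$. Otherwise, since $\alpha\le N^{-7}e^{\lambda S}$ and $\lambda C_2\le1$,
$$\alpha(C_2-S)\le N^{-7}e^{\lambda C_2}\sup_{t\ge0}te^{-\lambda t}\le N^{-7}/\lambda\le CN^{-6}.$$
This proves the first claim.

For the second, (12) and (14) give $\sum_i(\tau_i-\gamma_i)\le(1-\alpha)S+D_v+C$. It remains to check that $(1-\alpha)S\le7\log N/\lambda$. This is immediate if $\lambda S\le7\log N$. Otherwise it follows from $1-\alpha\le N^7e^{-\lambda S}$, because $te^{-t}$ decreases for $t\ge1$. ∎

We next show that the feature check typically passes.

**Lemma B.7 (Regular designs are typical).** *Under Assumption 2.1, there is an integer $M_*$ such that i.i.d. features are $M_*$-regular with probability at least $1-Ce^{-cN}$.*

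*Proof.* Let $\nu$ be the law of $z(X)$. A null vector of $H$ is orthogonal to every $T(z,k')-T(z,k)$ for $z$ in the support. By Assumption 2.1, it is then orthogonal to them for all $z$, so it is zero. Thus $H$ is invertible at every $\theta\in\mathbb R^d$.

At $\theta=0$, the label distribution is uniform. Hence $u$ and $s$ are affine in $z$, and $h(0,z)$ is quadratic. So $\Gamma_\nu(0;z,z')$ is a polynomial of degree at most three in each argument. We show that it is nonzero for some labels.

Let $T^{\rm lin}$ be the linear part of $T$, and let $h^{\rm lin}(z)$ be the covariance of $T^{\rm lin}(z,\cdot)$ under a uniform label. Choose $z,k,k'$ with
$$u_1=T^{\rm lin}(z,k')-T^{\rm lin}(z,k)\ne0,$$
and put $\zeta=H^{-1}h^{\rm lin}(z)H^{-1}u_1$. Then $u_1\cdot\zeta$ is the variance of $T^{\rm lin}(z,\cdot)\cdot H^{-1}u_1$. It is positive, because the values at $k'$ and $k$ differ by $u_1^\top H^{-1}u_1>0$. Thus $\zeta\ne0$, and the spanning condition gives $z',l,l'$ with $w\cdot\zeta\neq0$. By (10), the coefficient of $t^3$ in $\Gamma_\nu(0;tz,z')$ is $w\cdot\zeta$.

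Applying Assumption 2.1 to each argument in turn gives support points $z,z'$ with $\Gamma_\nu(0;z,z')\ne0$. Since $\nu$ has bounded support, $\Gamma_\nu(\theta;z,z')$ is real analytic in $\theta\in\mathbb R^d$. It cannot vanish on the whole interior of $\Theta$, so it is nonzero at some $\vartheta_m$.

Expression (10) is continuous in $(z,z',H,\Xi)$. By Hoeffding's inequality, the empirical $H,\Xi$ at $\vartheta_m$ and the fold averages of $h(0,z_i)$ are within any fixed tolerance of their means, except with exponentially small probability. With a similar exception, the first half of the sample has a point in a fixed neighborhood of $z$, and the second half has a point in a fixed neighborhood of $z'$. Then (R1) and (R2) hold for a large fixed $M_*$. ∎

Finally, we record a standard bound for local frequencies. Given $m$ samples and a partition into $J_m$ cells, let $B_m(k;x)=(j_k+1)/(j+K)$. Here $j$ is the number of samples in the cell of $x$, and $j_k$ of them have label $k$.

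**Lemma B.8 (Local frequencies).** *We have $B_m\ge1/(m+K)$ and*
$$R_P(B_m)\le\mathsf H(Y\mid\text{cell of }X)+\frac{(K-1)J_m}{m+1},$$
*where $\mathsf H$ denotes conditional entropy. If the partitions are nested, generate the Borel sets, and satisfy $J_m=o(m)$, then $B$ is consistent for every $P$.*

*Proof.* We use $\mathbb E[1/(\mathrm{Bin}(j,t)+1)]\le1/((j+1)t)$. Consider a cell with class probabilities $\bar p$ and count $j$. The expected divergence of the estimate from $\bar p$ is at most
$$\sum_k\bar p_k^2\,\mathbb E\frac{j+K}{j_k+1}-1\le\frac{K-1}{j+1}.$$
Apply the binomial bound again to $j$, and sum over cells with weights $\mu(\text{cell})$. Consistency follows because martingale convergence gives $\mathsf H(Y\mid\text{cell of }X)\to R_P^*$. ∎

Such partitions exist on every standard Borel space.

### B.4 Proof of Theorem 5.1 and Corollary 5.2

**Step 1: Harmlessness.** If the check fails, then $q=A$. If it passes, Lemmas B.5 and B.6 give
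$$\operatorname{Gain}(q)\ge cN^{-5}-CVN^{-6}\ge cN^{-5}/2,$$
after a last enlargement of $N_0(M)$. Together with (5), this proves (a).

Let $\mathcal E$ be the event that the features are $M_*$-regular. On $\mathcal E$, the check passes with some $M\le M_*$ whenever $N\ge\max\{M_*,N_0(M_*),b\}$. Only finitely many $M$ occur, so the constants are uniform on $\mathcal E$.

If $b>N$, we run HLR with the smoothed learner $(1-1/N)B+1/(NK)$ and with $\log(NK)$ in place of $b$. This changes $\bar R_P(B)$ upward by at most $1/n$, which (8) absorbs, and $\log(NK)\le N$ for large $N$. We may therefore assume $b\le N$ for large $N$. Lemma B.7 and (5) now give the margin $cn^{-6}$.

**Step 2: Comparison with the local learner.** For bounded $N$, (8) follows from $R_P(Q_n)\le\log(1/a)$ by enlarging $C$. For large $N$, Lemma B.6 gives on $\mathcal E$
$$\mathcal L(q;y)\le-\sum_v\sum_{i\in I_v}\log B^v(y_i;x_i)+Cb\log N+\sum_vD_v.$$
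Let $\theta^*$ minimize the population loss over $\Theta$, and put $\zeta_v=\nabla L_{I_v}(\theta^*)-\mathbb E\nabla L_{I_v}(\theta^*)$. Optimality gives $\mathbb E\nabla L_{I_v}(\theta^*)\cdot(\theta-\theta^*)\ge0$ on $\Theta$. By strong convexity, on $\mathcal E$,
$$L_{I_v}(\theta^*)-L_{I_v}(\theta)\le|\zeta_v||\theta-\theta^*|-cN|\theta-\theta^*|^2\le C|\zeta_v|^2/N.$$
Since $L(\hat\theta)\le L(\theta^*)$ and $\mathbb E|\zeta_v|^2\le CN$, we obtain $\mathbb E[\mathbf 1_{\mathcal E}\sum_vD_v]\le C$.

Off $\mathcal E$, part (a) gives $\mathcal L(q;y)\le N\log(1/a)$. By Lemma B.7, this contributes $O(1)$ to the expectation. Taking expectations and dividing by $N$ proves (8).

**Step 3: The corollary.** Use the learner of Lemma B.8, for which $b=\log(N+K)$. Consistency follows from (8).

In the Lipschitz case, use cubes of side $\varepsilon\asymp m^{-1/(2+d_\phi)}$. Since $p$ is bounded below, $\mathsf H(Y\mid\text{cell of }X)-R_P^*\le C\varepsilon^2$. Also $J_m/m\le C\varepsilon^2$. The remainder $O(\log^2n/n)$ in (8) is of smaller order. ∎

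### B.5 Proof of Theorem 5.3

Randomized rules can be replaced by their means without increasing risk, so we consider deterministic rules. Steps 1 and 2 prove sufficiency, and Steps 3–5 prove necessity.

**Step 1: A sure gain.** Suppose $\beta_n^{1/n}\to1$, and take $n$ large enough that $\beta_n>0$. Choose $0<\varepsilon<1/K$ with $-\log(1-K\varepsilon)\le\beta_n/2$.

The rules whose probabilities are all at least $\varepsilon$ form a convex, weakly compact subset of $L^2((\mu\otimes\text{counting})^{n+1})$. On this set each $R_P$ is convex and norm-continuous, hence weakly lower semicontinuous.

By (6), for every finitely supported $\Pi$, the rule $(1-K\varepsilon)p_n^\Pi+\varepsilon$ improves the $\Pi$-average risk of $A_n$ by at least $\beta_n/2$. The minimax theorem gives a single rule $A_n^\circ$ with
$$R_P(A^\circ_n)\le R_P(A_n)-\beta_n/2\qquad\text{for every }p.$$

**Step 2: Spending the gain.** Train the consistent rule $B_m$ of Lemma B.8 on the first $m$ samples, and fit $A_n$ on all $n$. Let $Q'_n=B_m$ if its average loss on the last $n-m$ samples is lower than that of $A_n$ by at least $4/m$. Otherwise let $Q_n'=A_n$.

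Let $\mathcal F_{1/m}\subset\mathcal F$ be a finite $1/m$-net for the log-probabilities. Put $b_m=\max\{\log(1/a),\log(m+K)\}$ and
$$\delta_{n,m}=2(|\mathcal F_{1/m}|+1)\exp\{-2(n-m)/(mb_m)^2\}.$$
By Hoeffding's inequality, with probability at least $1-\delta_{n,m}$, the empirical losses of $B_m$ and of all net members are within $1/m$ of their population losses. Those of all members of $\mathcal F$, including the fitted anchor, are then within $3/m$. Hence
$$R_P(Q'_n)\le\min\{R_P(A_n),\,R_P(B_m)+8/m\}+b_m\delta_{n,m}.$$

For fixed $m$, the last term decays exponentially in $n$. We can therefore let $m=m_n\to\infty$ so slowly that $b_m\delta_{n,m}\le\beta_n/(2n)$ for all large $n$. For these $n$, set
$$Q_n=\tfrac1nA_n^\circ+(1-\tfrac1n)Q_n',$$
and otherwise set $Q_n=A_n$. Convexity gives $R_P(Q_n)\le R_P(A_n)$ for all $n$. It also gives $R_P(Q_n)\to R_P^*$, because $R_P(A_n^\circ)$ and $\beta_n$ are at most $\log(1/a)$.

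**Step 3: A harmless rule stays near the anchor.** Now suppose $\beta_n^{1/n}\not\to1$. Since $\beta_n$ is bounded, there is $c>0$ with $\beta_n<e^{-cn}$ for infinitely many $n$. We work along this subsequence. Let $Q$ be harmless.

Choose $\Pi$ with $\mathbb E_\Pi\mathrm{KL}(p_n^\Pi\|A_n)\le e^{-cn}$. By (6), also $\mathbb E_\Pi\mathrm{KL}(p_n^\Pi\|Q_n)\le e^{-cn}$. Let $\mathsf P$ be the exchangeable law of $N=n+1$ points under $\Pi$. Below, $x$ and $y$ denote the full feature and label vectors.

Let $\mathcal B$ be the set of $(x,y)$ for which at least one of the following holds:

- $\mathsf P(Y_i=k\mid x,y_{-i})<a/2$ for some $i,k$. Conditionals on null events are taken to be uniform.
- $\int\|Q_n-A_n\|_1\,d\mu>1/n$, where both rules are trained on the first $n$ points.

Each conditional in the first item is the posterior predictive based on the other $n$ points. Since $A_n\ge a$, the inequalities of Pinsker and Markov give $\mathsf P(\mathcal B)\le CNe^{-cn/2}$.

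Let $\mathcal B^+$ consist of the $(x,y)$ that can be moved into $\mathcal B$ by changing at most $\varepsilon N$ labels. Follow a shortest path from such a point to $\mathcal B$. Each step starts outside $\mathcal B$, so it multiplies $\mathsf P(y\mid x)$ by at least $a/2$. A Hamming ball of radius $\varepsilon N$ has at most $(eK/\varepsilon)^{\varepsilon N}$ elements. Therefore
$$\mathsf P(\mathcal B^+)\le\Big(\frac{2eK}{a\varepsilon}\Big)^{\varepsilon N}\mathsf P(\mathcal B)\longrightarrow0$$
for a sufficiently small fixed $\varepsilon\in(0,1)$. Put $\mathcal G_x=\{y:(x,y)\notin\mathcal B^+\}$. Every labeling within distance $\varepsilon N$ of $\mathcal G_x$ lies outside $\mathcal B$.

**Step 4: Transfer to a fixed member of the class.** Let $\eta=(\varepsilon/12)^2$, and let $\mathcal F_\eta\subset\mathcal F$ be a finite $\eta$-net for the log-probabilities. Put
$$P_f(y\mid x)=\prod_if(y_i;x_i),\qquad\bar{\mathsf P}=\frac1{|\mathcal F_\eta|}\sum_{f\in\mathcal F_\eta}P_f,\qquad L^*=\inf_{f\in\mathcal F}[-\log P_f(y\mid x)].$$
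The anchor takes values in $\mathcal F$, so $NR_P(A_n)\ge\mathbb E_PL^*$. The chain rule and exchangeability give, under $\mathsf P$,
$$\mathsf H(Y_{1:N}\mid X_{1:N})\ge N\,\mathsf H(Y_N\mid X_{1:N},Y_{1:n})\ge\mathbb E_{\mathsf P}L^*-Ne^{-cn}.$$
Also $-\log\bar{\mathsf P}(y\mid x)\le L^*+\eta N+\log|\mathcal F_\eta|$. Thus, for large $n$,
$$\mathbb E_x\,\mathrm{KL}\big(\mathsf P(\cdot\mid x)\,\|\,\bar{\mathsf P}(\cdot\mid x)\big)\le2\eta N.$$

By Markov's inequality, with $\mu^N$-probability at least $1/2$, this conditional divergence is at most $8\eta N$ and $\mathsf P(\mathcal G_x\mid x)\ge1/2$. For such $x$ and large $n$, (9) gives $\bar{\mathsf P}(\mathcal G_x\mid x)\ge e^{-17\eta N}$.

The net is finite. So there is one $f\in\mathcal F_\eta$ such that, for infinitely many $n$, we have $P_f(\mathcal G_x\mid x)\ge e^{-17\eta N}$ on a set of designs of probability at least $1/(2|\mathcal F_\eta|)$. On these designs, the bounded differences inequality gives
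$$\mathbb E_f[\operatorname{dist}(Y,\mathcal G_x)\mid x]\le3\sqrt\eta\,N=\varepsilon N/4.$$

**Step 5: A distribution that is not learned.** Choose disjoint sets $E_1,E_2,\dots$ of positive $\mu$-measure. Let $p_j=f$ outside $E_j$. On $E_j$, let $p_j$ be the mixture of $f$ with the point mass at class 1, with weight $\varepsilon/4$ on the point mass.

The $p_j$ are pairwise at least $a\varepsilon/4$ apart in $L^\infty(\mu)$. The closure of $\mathcal F$ is compact in $L^\infty(\mu)$, so it misses some $p=p_j$. That closure is also compact in $L^1(\mu)$, so
$$d_0=\inf_{f'\in\mathcal F}\int\|p-f'\|_1\,d\mu>0.$$

Labels under $p$ and $f$ can be coupled so that each differs with probability at most $\varepsilon/4$. On the designs from Step 4, we get $\mathbb E_p[\operatorname{dist}(Y,\mathcal G_x)\mid x]\le\varepsilon N/2$. By Markov's inequality, data drawn under $p$ lie outside $\mathcal B$ with probability at least $1/(4|\mathcal F_\eta|)$.

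On that event, $\int\|Q_n-p\|_1\,d\mu\ge d_0-1/n$. Pinsker's inequality yields
$$\limsup_n\,[R_P(Q_n)-R_P^*]\ge\frac{d_0^2}{8|\mathcal F_\eta|}>0.\qquad∎$$

### B.6 Proof of Theorem 5.4

Here $L$ and $\hat\theta$ refer to the sample of size $n$. Constants depend on the enlarged family and $\mu$. Write $\|f\|^2=\int\|f(\cdot\,;x)\|_1^2\,d\mu$.

**Step 1: Parametric estimation.** By nonsingularity and Hoeffding's inequality, $\nabla^2L\succeq cn\,\mathrm{Id}$ on $\Theta$ outside an event of probability $Ce^{-cn}$. When this bound holds, optimality of $\hat\theta$ gives $|\hat\theta-\theta|\le C|\nabla L(\theta)|/n$ for every $\theta\in\Theta$. Under $\pi_\theta$, the gradient is a sum of bounded independent centered terms. Hence
$$\mathbb E_\theta|\hat\theta-\theta|^4\le Cn^{-2}.$$
The same argument applies to the enlarged family. Its maximum likelihood estimator therefore has excess risk $O(1/n)$, and its probabilities are bounded below. Using it as $B$ in (8) gives the upper bound $O(\log n/n)$ for HLR.

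**Step 2: The anchor is close to a Bayes rule.** Let $\Pi$ have a density $\varpi$ that is the square of a smooth function with compact support in the interior of $\Theta$. Then $\mathbb E|\nabla\log\varpi|^2<\infty$. Integration by parts in the posterior gives
$$\mathbb E[\nabla L(\theta)\mid\mathcal D_n]=\mathbb E[\nabla\log\varpi(\theta)\mid\mathcal D_n].$$
By Step 1, outside an event of probability $Cn^{-2}$, the Hessian bound holds and $\hat\theta$ is interior. Then $\nabla L(\theta)=\nabla^2L(\hat\theta)(\theta-\hat\theta)+O(n|\theta-\hat\theta|^2)$, so
$$\big|\mathbb E[\theta-\hat\theta\mid\mathcal D_n]\big|\le C\,\mathbb E\big[n^{-1}|\nabla\log\varpi|+|\theta-\hat\theta|^2\,\big|\,\mathcal D_n\big].$$
A Taylor expansion of $\pi_\theta$ at $\hat\theta$ gives the same bound for $\|p_n^\Pi-A_n\|$. Squaring, taking expectations and using $A_n\ge a$, we obtain
$$\mathbb E_\Pi\,\mathrm{KL}(p_n^\Pi\,\|\,A_n)\le Cn^{-2}. \tag{15}$$
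If $Q_n$ is harmless on $\{\pi_\theta\}$, then (6) gives the same bound for $Q_n$. By Pinsker's inequality and the triangle inequality, some $\theta\in\Theta$ satisfies $\mathbb E_\theta\|Q_n-A_n\|^2\le Cn^{-2}$.

**Step 3: Change of measure.** Divergences within the enlarged family, averaged over $\mu$, are comparable to squared parameter distances. So there are constants $c_3,C_3>0$ with
$$\inf_{\theta'\in\Theta}\|\pi_{\theta,t}-\pi_{\theta'}\|\ge2c_3|t|,\qquad\mathbb E_\mu\mathrm{KL}(\pi_{\theta,t}\|\pi_\theta)\le C_3t^2.$$
Take $t>0$ with $t^2=\log n/(4C_3n)$, and let $E=\{\|Q_n-A_n\|\ge c_3t\}$. By Markov's inequality, $P_\theta(E)\le C/(n\log n)\le1/n$ for large $n$. Then (9) gives
$$P_{\theta,t}(E)\le\frac14+\frac{\log2}{\log n}\le\frac12.$$
Outside $E$, we have $\|Q_n-\pi_{\theta,t}\|\ge c_3t$. By Pinsker's inequality, the excess risk at $\pi_{\theta,t}$ is at least $c_3^2t^2/4=c\log n/n$. ∎
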